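# Local Maxima of Likelihood on a Fixed Phylogenetic Tree: Hard to Find under Symmetric Models, Even When Unique

Claude

*Autonomous unpublished manuscript*

Edge lengths on a given tree are fitted by hill climbing, which is usually considered safe when the likelihood has a single local maximum. We show that, in the worst case, it does not help to settle for a local maximum or to know that there is only one. We consider the symmetric model on any fixed number $r\ge2$ of states, including the Jukes–Cantor model, with nonnegative edge lengths and $c$ explicitly listed sites. For every fixed $0<\eta<1$, it is NP-hard to find edge lengths within $c^{-\eta}$ of some local maximum, or with log likelihood at most $c^{1-\eta}$ below the lowest local maximum. Unless NP = RP, both tasks stay intractable when the likelihood is promised to have exactly one local maximum. Deciding whether there is more than one local maximum is NP-hard, and counting them is #P-hard. All of this holds when the given tree is the unique maximum likelihood tree and 99% of the sites are constant. The obstacle is a degenerate stationary point at which some edges have length zero. We make no claim about how often it arises in real data.

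Key words: maximum likelihood, phylogenetic trees, likelihood surface, local maxima, hill climbing, NP-hardness.

## Introduction

Every maximum likelihood (ML) analysis of a phylogeny contains an inner problem: given a tree and aligned sequences, choose the edge lengths. Programs treat it by hill climbing, which aims only at a local maximum. The familiar worry is that there may be several local maxima. The familiar reassurance is that all is well when there is just one. This paper examines the reassurance.

### Previous Work

Felsenstein (1981) showed how to evaluate the likelihood efficiently and proposed improving the edge lengths one at a time. Steel (1994) found data with two maxima on one tree, although Rogers and Swofford (1999) seldom met multiple maxima on the generating tree in simulations. Chor et al. (2000) then showed that even the best tree can carry several maxima, or a continuum of them. They regarded hill climbing as adequate when the local maximum is unique, and they left two questions about this benign case. Does it admit better algorithms? Can the data sets that belong to it be characterized?

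Some positive results are known. Under simple models, the likelihood as a function of one edge length has at most one stationary point (Dinh and Matsen 2017). For two-state data generated on a tree with short edges, the expected log likelihood is strongly concave in a box around the true lengths (Clancy, Lyu, and Roch 2025).

The known hardness results concern global optima. Finding the ML topology is NP-hard (Chor and Tuller 2006; Roch 2006). The closest result to ours is that of Foroughmand-Araabi and Goliaei (2026). For the two-state model on a fixed tree, they give a polynomial-time approximation scheme and show that a fully polynomial one would imply NP = RP. This leaves open whether a local maximum can always be found quickly, and whether data with a single maximum are easy.

In general optimization, testing local optimality is hard (Murty and Kabadi 1987). Ahmadi and Zhang (2022) proved that it is NP-hard to find a local minimizer of a quadratic over a polytope. They also showed that, unless P = NP, no efficient algorithm both recognizes that the local minimizer is unique and returns it. Koh et al. (2026) proved hardness of local optimization for variational quantum circuits.

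### Our Work

We give negative worst-case answers to both questions of Chor et al., for every symmetric model. From a graph we construct a tree and an alignment of polynomial size, and we determine *all* stationary points of the likelihood. Apart from one exceptional point, they are local maxima and correspond exactly to the solutions of a combinatorial problem on the graph.

Three ideas are borrowed. Hiding a problem in the second-order behavior at a boundary stationary point follows Murty and Kabadi and Ahmadi and Zhang, with a quadratic form of the kind introduced by Motzkin and Straus (1965). Padding with constant sites, so that the most parsimonious histories dominate, goes back to Tuffley and Steel (1997). The passage to unique solutions is that of Valiant and Vazirani (1986).

The new difficulty is exactness. An arbitrarily small gradient of the wrong sign would turn the exceptional point into an easily found local maximum. Yet the coordinates of that point are algebraic numbers for which we have no formula, and the data must consist of polynomially many sites. We make the gradient vanish identically by adding taxa that are noisy copies of other taxa. The graph is stored in the correlations between their copying errors.

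The next section fixes notation. *Results and Discussion* states the theorems, *Methods* contains the construction and proofs, and *Conclusions* lists open problems.

## Background and Definitions

Trees are unrooted and binary. The states are $0,\dots,r-1$, where $r\ge2$ is fixed, and their stationary distribution is uniform. The case $r=2$ is the model of Neyman (1971), and $r=4$ is that of Jukes and Cantor (1969).

NOTATION 1. Each edge $e$ has a parameter $t_e\in[0,1]$: the probability of changing to a given other state, divided by the probability of no change. The transition matrix and the length of an edge with parameter $t$ are

$$P_t=\theta I+\frac{1-\theta}{r}\mathbf 1\mathbf 1^{\mathsf T},\qquad q=-\frac{r-1}{r}\ln\theta,\qquad\text{where }\theta=\frac{1-t}{1+(r-1)t}.$$

Thus $q\ge t/2$. The value $t=0$ means length zero, and $t=1$ means that the edge is *saturated*.

A *history* for a site pattern $\psi$ is an assignment of states to all vertices that agrees with $\psi$ at the leaves. It *cuts* the edges whose ends have different states, and its *weight* is the product of their parameters. Let $Z_\psi$ be the total weight of the histories for $\psi$. The probability of $\psi$ is $s(\psi)=Z_\psi/\bigl(r\prod_e(1+(r-1)t_e)\bigr)$, so the log likelihood of $c$ sites is

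$$\ell(\mathbf t)=\sum_{\text{sites}}\ln Z_\psi-c\sum_e\ln\bigl(1+(r-1)t_e\bigr)-c\ln r. \tag{1}$$

A pattern *displays* the edge $e$ if it uses two states and $e$ separates them.

DEFINITION 1. Local maxima are taken in the closed cube $0\le t_e\le1$, so zero and saturated edges are allowed. A *stationary point* is a point with no saturated edge and with $\ell>-\infty$, at which every edge satisfies

$$\sum_{\text{sites}}\frac{\partial Z_\psi/\partial t_e}{Z_\psi}\le\frac{(r-1)c}{1+(r-1)t_e},\qquad\text{with equality if }t_e>0. \tag{2}$$

DEFINITION 2. Let $G$ be a graph whose vertex set is partitioned into nonempty cliques $V_1,\dots,V_k$, with $k\ge2$. An *independent transversal* is an independent set with one vertex in each $V_j$.

## Results and Discussion

### Main Results

THEOREM 1. *Fix $r\ge2$ and $0<\eta<1$. A polynomial-time algorithm transforms a partitioned graph $G$ into a tree $T$, a set of pendant "test edges," and an explicit list of $c$ sites, at least 99% of them constant. If $G$ has $N$ independent transversals, then:*

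*(a) The likelihood on $T$ has exactly $N+1$ stationary points. One of them, $\mathbf t^0$, gives length zero to every test edge, and $\ell(\mathbf t^0)$ can be computed to within 1 in polynomial time.*

*(b) If $N=0$, then $\mathbf t^0$ is the only local maximum. If $N\ge1$, the local maxima are exactly the other $N$ stationary points.*

*(c) At each of those $N$ points, $\ell\ge\ell(\mathbf t^0)+4c^{1-\eta}$ and some test edge has length at least $4c^{-\eta}$.*

*(d) Every other binary tree has a strictly smaller maximum likelihood than $T$.*

The proof is in *Methods*. We confine all stationary points to a box, eliminate all parameters except those of the test edges, and analyze the function that remains.

Now consider two tasks, whose input is a tree and an explicit alignment of $c$ sites.

**(L)** Find rational edge parameters with $\ell\ge\ell(\mathbf t^*)-c^{1-\eta}$ for some local maximum $\mathbf t^*$.

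**(D)** Find edge lengths that are all within $c^{-\eta}$ of those of some local maximum $\mathbf t^*$.

THEOREM 2. *Fix $r\ge2$ and $0<\eta<1$. The following statements hold even for inputs in which the tree is the unique ML tree and at least 99% of the sites are constant.*

*(i) Each of the tasks (L) and (D) is NP-hard.*

*(ii) Suppose that a randomized polynomial-time algorithm solves (L), or one solves (D), with probability at least $2/3$ on every input that has exactly one local maximum and at most two stationary points. Then NP = RP.*

*(iii) Deciding whether there is more than one local maximum is NP-hard. Counting the local maxima is #P-hard.*

PROOF. Any Boolean formula can be converted efficiently into a 3-CNF formula with the same number of satisfying assignments. We may assume that it has at least two clauses and that every variable occurs. For each clause, take one vertex for each satisfying assignment of its variables, and join inconsistent assignments by edges. Independent transversals then correspond bijectively to satisfying assignments. Apply Theorem 1.

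If $N=0$, a solution of (L) has $\ell\le\ell(\mathbf t^0)$, and a solution of (D) has all test edges of length at most $c^{-\eta}$. If $N\ge1$, a solution of (L) has $\ell\ge\ell(\mathbf t^0)+3c^{1-\eta}$, and a solution of (D) has a test edge of length at least $3c^{-\eta}$. Since $\ell$ can be evaluated in polynomial time, either task decides satisfiability. This proves (i).

If $N\le1$, the input satisfies the promise in (ii). Valiant and Vazirani (1986) proved that NP = RP if a randomized polynomial-time algorithm distinguishes formulas with no satisfying assignment from formulas with exactly one. This proves (ii).

Given a formula $\varphi$ in variables $\xi_j$, take a new variable $\xi$ and form $(\xi\wedge\varphi)\vee(\neg\xi\wedge\bigwedge_j\neg\xi_j)$. The resulting data have exactly one more local maximum than $\varphi$ has satisfying assignments. Counting satisfying assignments is #P-hard (Valiant 1979), so (iii) follows. □

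### What the Results Mean

Part (ii) answers the first question of Chor et al.: uniqueness of the local maximum does not by itself yield an efficient algorithm, unless NP = RP. Part (iii) answers the second: no polynomial-time test recognizes the data sets with a single local maximum, unless P = NP.

The tolerances are generous in absolute terms. Task (L) permits a loss of $c^{0.99}$ log likelihood units, say, relative to the *worst* local maximum. The data also pass the usual sanity checks. The topology is the best one, and for $r=2$ the data are conservative in the sense of Chor et al., because most sites are constant.

There are two limitations. First, a stationary point is easy to approximate on our data, namely $\mathbf t^0$. The hard step is to decide whether one can climb away from it. Second, the gap in Theorem 1(c) is a polynomially small fraction of $|\ell|$, so there is no conflict with the approximation scheme of Foroughmand-Araabi and Goliaei.

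## Methods

NOTATION 2. Let $G$ have $\nu\ge2$ vertices. Put $A=\nu^\alpha$ and $\varepsilon=1/A$, where the integer $\alpha$ depends only on $r$. We write $O^*(X)$ for a quantity whose absolute value or norm is at most $X$ times a fixed power of $\nu$. That power may depend on $r$, but never on $\alpha$. We choose $\alpha$ last, so large that each of the finitely many terms $O^*(\varepsilon^\gamma)$ with $\gamma>0$ is as small as the argument requires. Norms of vectors are Euclidean.

We first build data with $c=A^{11}$ sites. They will be replicated at the very end.

### The Tree and the Data

**The tree.** Assign 11 *units* to each vertex of $G$, making $m=11\nu$ in all. Unit $i$ is the rooted five-taxon tree

$$\bigl(((a_i,a_i'),b_i),(d_i,d_i')\bigr).$$

We drop the subscript when discussing one unit, and name pendant edges after their taxa. Let $u$ be the parent of $a$ and $a'$, let $u'$ be the parent of $u$ and $b$, and let $u''$ be the root. Put $g=uu'$ and $h=u'u''$. Let $h'$ join $u''$ to the parent of $d$ and $d'$.

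Form $T$ by identifying the $m$ roots with the leaves of any binary tree, the *backbone*. Deleting the taxa $a_i'$ gives the *reduced tree* $T'$, in which the pendant edge of $a$ keeps the name $g$.

The edges $a_i$ are the *test* edges. All other edges are *supported*. Among these, the $a_i'$ are *twin* edges, the $g_i$ and $b_i$ are *light*, and the rest are *heavy*.

**Probes.** A *probe* $P$ consists of the set $I_P$ of the 22 units of two vertices $v,w$ of $G$, with a sign $\chi_i$ for each unit. For every pair of vertices, take $A$ probes with all signs $+1$. For every edge $vw$ of $G$, take a further $2kA$ probes with sign $+1$ on the units of $v$ and $-1$ on those of $w$. Let $p_i$ be the number of probes containing unit $i$, so that $A\le p_i=O^*(A)$.

**The reduced data.** The sites on $T'$ use the states 0 and 1, and come in *batches* of $M=A^4$ identical sites. Put $B=2^{18}(22(k-1)A-1)$, and take:

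1. $A^3$ batches displaying each heavy edge.
2. $2^{22}p_i+B$ batches displaying each light edge of unit $i$.
3. One *ambiguous* batch for each probe $P$ and each subset $J\subseteq I_P$. Units outside $I_P$ show $(a,b,d,d')=(0,0,1,1)$. A unit in $I_P$ shows $(1,0,0,1)$ if $i\in J$ and $\chi_i=1$, or if $i\notin J$ and $\chi_i=-1$. Otherwise it shows $(0,1,0,1)$.
4. Enough constant batches to make $c=A^{11}$ sites.

**The twins.** In every batch, for each unit $i$ and each state $\sigma\ne\psi(a_i)$, exactly one site gives $a_i'$ the state $\sigma$. We call this a *mark* at $i$. At all other sites $a_i'$ agrees with $a_i$.

Different marks go on different sites of the batch, with one exception. In the ambiguous batch $(P,J)$, consider the marks at units of $I_P$ that give $a_i'$ the state of $b_i$. Those with $i\in J$ share one site, and those with $i\in I_P\setminus J$ share another.

**Counts.** For a heavy or light edge, let $n_e$ be the number of sites assigned to it in item 1 or 2. For a twin edge, put $n_e=(r-1)c/M$. Then $n_e\ge A^7=c\varepsilon^4$ for heavy and twin edges, and $A^5=c\varepsilon^6\le n_e=O^*(c\varepsilon^6)$ for light edges.

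Call a site *rare* if it is ambiguous, or if it is marked and comes from a nonconstant batch. Every other site is constant or displays a supported edge. Between $n_e(1-O^*(\varepsilon^4))$ and $n_e$ of these display $e$. The construction also gives

$$\begin{aligned}
&O^*(c\varepsilon^4)&&\text{nonconstant sites},\\
&O^*(c\varepsilon^6)&&\text{rare sites},\\
&O^*(c\varepsilon^{10})&&\text{sites with a unit in which }\psi(a)\notin\{\psi(a'),\psi(b)\}.
\end{aligned} \tag{3}$$

A unit is *sensitive* at a site if $\psi(a)\ne\psi(a')=\psi(b)$.

An ambiguous reduced site has two *main histories*, which give the whole backbone the state $\sigma=0$ or $\sigma=1$. In a unit outside $I_P$ they cut one of $h,h'$. In a unit of $I_P$ they cut one of $g,b$ and one of $d,d'$. Denote their weights by $W_0$ and $W_1$.

Let $m_e$ be the number of ambiguous sites at which one of the main histories cuts $e$, with $m_e=0$ for twin edges. For supported edges define the reference values

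$$\bar t_e=\frac{n_e+m_e/2}{(r-1)c}.$$

In each unit, $\bar t_g=\bar t_b$, $\bar t_d=\bar t_{d'}$, and $\bar t_h=\bar t_{h'}$. Hence $W_0=W_1$ at the reference values. Also $\bar t_{a'}=1/M$.

### Derivatives of the Likelihood Function

The first lemma holds for all trees and data, and rules out long edges.

LEMMA 1. *Suppose that the fraction of nonconstant sites is $\delta<1/(2r^5)$. Then every local maximum is a stationary point, and every stationary point has $t_e\le2r^5\delta$ for all $e$.*

PROOF. For a rooted subtree, list the probabilities of its leaf states under $\psi$, conditional on each root state. Normalize this vector to have sum 1 and call it $\mu_\psi$. Let $\Lambda_\psi\in[1,\infty]$ be the ratio of its largest to its smallest entry. For the constant pattern 0, the vector is proportional to $(\Lambda_0,1,\dots,1)$.

We have $\Lambda_\psi\le\Lambda_0$, by induction. Joining two subtrees at their roots gives at most the product of their ratios. Adding an edge turns a ratio $\Lambda$ into at most

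$$\frac{\Lambda+(r-1)t}{t\Lambda+1+(r-2)t},$$

which is nondecreasing in $\Lambda$. Both bounds are attained by the constant pattern.

Put $\beta=(\Lambda_0-1)/(\Lambda_0+r-1)$. Then $\mu_0-\mathbf 1/r$ equals $\beta$ times $(1,0,\dots,0)-\mathbf 1/r$. Every entry of $\mu_\psi-\mathbf 1/r$ has absolute value at most $1-1/\Lambda_0\le r\beta$.

Join two subtrees by an edge with parameter $\theta$. As a function of $\theta$, the probability $s(\psi)$ is proportional to $1+\theta w_\psi$, where $w_\psi=r\langle\mu_\psi,\mu'_\psi\rangle-1\ge-1$. By the preceding paragraph, $w_0=(r-1)\beta\beta'\le r-1$ and $|w_\psi|\le r^4w_0$. So for $\theta<1$,

$$\frac{\partial\ell}{\partial\theta}=\sum_{\text{sites}}\frac{w_\psi}{1+\theta w_\psi}\ge cw_0\Bigl(\frac1{2r}-\frac{r^4\delta}{1-\theta}\Bigr).$$

If each subtree contains a taxon and no saturated edge, then $w_0>0$. The derivative is then positive when $1-\theta>2r^5\delta$. Since $t\le1-\theta$, the bound for stationary points follows.

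Now suppose that some edges are saturated, and delete them. Take a shortest path joining two different components that contain taxa. Slightly increasing $\theta$ on the saturated edges of this path has the effect of joining those two components by one edge with small positive $\theta$. The same inequality, at $\theta=0$, shows that $\ell$ increases. So a local maximum has no saturated edge, and it therefore satisfies (2). □

For our data, $\delta=O^*(\varepsilon^4)$. A set of $j$ edges is the cut set of at most $(r-1)^j$ histories with a given state at one leaf. So whenever all $t_e=O^*(\varepsilon^4)$, we have the following bounds on total weights:

$$\begin{aligned}
&O^*(\varepsilon^{4j})&&\text{for the histories with at least }j\text{ cuts }(j\le3),\\
&O^*(\varepsilon^4)\,t_e&&\text{for those that cut }e\text{ and another edge}.
\end{aligned} \tag{4}$$

The next lemma shows that a test edge matters only at the sites where its unit is sensitive.

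LEMMA 2. *Suppose that all $t_e=O^*(\varepsilon^4)$, that $t_e\ge\varepsilon^4/(2r)$ on heavy and twin edges, and that $\varepsilon^6/(2r)\le t_e=O^*(\varepsilon^6)$ on light edges. Fix a unit and write $Z_\psi=Z^0+t_aZ^1$, where $Z^0,Z^1$ do not involve $t_a$. At every site where the unit is not sensitive, $Z^1/Z^0=O^*(\varepsilon^{-8})$. The sum of $Z^1/Z^0$ over these sites is $O^*(c\varepsilon^2)$.*

PROOF. At constant sites, (4) gives $Z^1/Z^0=O^*(\varepsilon^4)$. At other sites, we map each history that cuts $a$ to one that does not, by changing only the states at $u$ and $u'$. The map is at most $r^2$-to-one. We bound the ratio of the old weight, without its factor $t_a$, to the new weight.

- If $\psi(a)=\psi(a')$, give $u$ this state. The ratio is at most $t_{a'}/t_g=O^*(\varepsilon^{-2})$.
- If $\psi(a)=\psi(b)\ne\psi(a')$, the old history cuts $g$ or $b$. Give $u$ and $u'$ the state $\psi(a)$. The ratio is at most $\max(t_g,t_b)/(t_{a'}t_h)=O^*(\varepsilon^{-2})$.
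- Suppose that the three states are distinct. If the old history cuts $a'$, give $u$ the state $\psi(a)$, and the ratio is at most $1/t_g$. Otherwise it cuts $g$ or $b$. Give $u$ the state $\psi(a)$ and $u'$ the state $\psi(b)$, and the ratio is at most $\max(t_g,t_b)/(t_{a'}t_gt_h)$. Both bounds are $O^*(\varepsilon^{-8})$.

By (3), the sum is $O^*(c\varepsilon^4+c\varepsilon^4\varepsilon^{-2}+c\varepsilon^{10}\varepsilon^{-8})=O^*(c\varepsilon^2)$. □

LEMMA 3. *There is a number $K=O^*(1)$, with $K\ge2$, such that every stationary point on $T$ satisfies*

$$\begin{aligned}
&|\ln(t_e/\bar t_e)|\le\varepsilon&&\text{for heavy and twin edges},\\
&\tfrac34\,n_e/((r-1)c)\le t_e\le K\bar t_e&&\text{for light edges},\\
&t_{a_i}\le K\,t_{g_i}t_{a_i'}&&\text{for test edges}.
\end{aligned} \tag{5}$$

PROOF. Lemma 1 allows us to use (4). A site displaying a supported edge $e$ has $Z_\psi=t_e+O^*(\varepsilon^8)$ and $\partial Z_\psi/\partial t_e\ge1$. Keeping only these sites in (2) gives

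$$(r-1)c\,t_e\ge n_e\bigl(1-O^*(\varepsilon^2)\bigr). \tag{6}$$

For any edge, let $\pi_e(\psi)=t_e(\partial Z_\psi/\partial t_e)/Z_\psi$, which lies in $[0,1]$. Multiplying (2) by $t_e$ gives

$$\sum_{\text{sites}}\pi_e(\psi)=(r-1)c\,t_e\bigl(1-O^*(\varepsilon^4)\bigr). \tag{7}$$

By (4), a constant site has $\pi_e=O^*(\varepsilon^4)t_e$. A site displaying a supported edge $e'\ne e$ has $\pi_e=O^*(\varepsilon^4)t_e/t_{e'}$. By (6), all these sites together contribute $O^*(\varepsilon^4)ct_e$ to (7). For supported $e$, at most $n_e+O^*(c\varepsilon^6)$ sites remain. Hence $t_e=\bar t_e(1+O^*(\varepsilon^2))$ on heavy and twin edges, and $t_e=O^*(\varepsilon^6)$ on light edges.

Lemma 2 now applies. For a test edge $a$, the sites where its unit is not sensitive contribute $O^*(\varepsilon^2)ct_a$ to (7). The others number $O^*(c\varepsilon^{10})$. So $t_a=O^*(\varepsilon^{10})=O^*(1)\,t_gt_{a'}$. □

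We now change coordinates. Put $z_e=\ln t_e$ for supported edges, and

$$t_{a_i}=x_i\,t_{g_i}t_{a_i'},\qquad x_i=e^{y_i}-1.$$

The region (5) becomes a product of boxes $\mathcal Z\times\mathcal Y$, with $\mathcal Y=[0,\ln(1+K)]^m$. Write $\bar z_e=\ln\bar t_e$. Define

$$\Phi(\mathbf z)=\sum_{e\text{ supported}}\bigl(n_ez_e-(r-1)c\,e^{z_e}\bigr)+\sum_{\text{ambiguous sites}}\ln(W_0+W_1),$$

$$\Psi(\mathbf z,\mathbf y)=\sum_i\Bigl(\frac{n_{g_i}}{M}\,y_i-(r-1)c\,t_{a_i}\Bigr)+\sum_{\text{ambiguous sites}}\ln\frac{W_0e^{L_0}+W_1e^{L_1}}{W_0+W_1}.$$

Here $L_\sigma$ is the sum of $y_i$ over the units that are sensitive at the site and have $\psi(a_i)\ne\sigma$. Only $O^*(A)$ terms of the last sum are nonzero.

LEMMA 4. *On $\mathcal Z\times\mathcal Y$,*

$$\ell(\mathbf z,\mathbf 0)=\Phi(\mathbf z)-c\ln r+O^*(A^3),\qquad \ell(\mathbf z,\mathbf y)-\ell(\mathbf z,\mathbf 0)=\Psi(\mathbf z,\mathbf y)+O^*(A^{-1}).$$

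*The same error bounds hold for all partial derivatives of order at most three.*

PROOF. The estimates of values below hold on the larger region $\mathbf z\in\mathcal Z$, $0\le x_i\le K+1$.

*Ambiguous sites.* Consider an ambiguous site that is unmarked or has a sensitive unit. All its marked units are then sensitive. Let $U_i(\sigma)$ be the total weight on the edges of unit $i$, given the state $\sigma$ at its root. We list the histories with few cuts in each of the two branches at the root, and bound the others by (4). For $\sigma\in\{0,1\}$ this gives the following values, up to a factor $1+O^*(\varepsilon^2)$.

- Outside $I_P$, we have $U_i(0)=t_{h'}$ and $U_i(1)=t_h$.
- For an unmarked unit of $I_P$, the value $U_i(\sigma)$ is a product of two factors. The first is $t_{d'}$ if $\sigma=0$ and $t_d$ if $\sigma=1$. The second is $t_b$ if $\sigma=\psi(a)$ and $t_g$ otherwise.
- For a sensitive unit, the second factor becomes $t_{a'}t_b$ if $\sigma=\psi(a)$, and $t_{a'}t_g+t_a=t_{a'}t_ge^{y_i}$ otherwise.

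For any other $\sigma$, we have $U_i(\sigma)=O^*(\varepsilon^2)U_i(0)$.

By (5), $U_i(1)/U_i(0)$ is $1+O^*(\varepsilon)$ outside $I_P$ and $O^*(1)$ on the 22 units of $I_P$. So for every choice of root states, $\prod_iU_i(\sigma_i)=O^*(1)\prod_iU_i(0)$. The nonconstant assignments on the backbone have total backbone weight $O^*(\varepsilon^4)$. Therefore

$$Z_\psi=\bigl(W_0e^{L_0}+W_1e^{L_1}\bigr)\bigl(1+O^*(\varepsilon^2)\bigr)\prod_{i\text{ marked}}t_{a_i'}. \tag{8}$$

*The first expansion.* At $\mathbf y=\mathbf 0$, the polynomial $Z_\psi$ is that of the reduced site, times $t_{a_i'}$ for each mark. Each twin edge occurs $n_e$ times in this way. The reduced polynomial is $1+O^*(\varepsilon^8)$ at a constant site and $t_e+O^*(\varepsilon^8)$ at a site displaying $e$. At an ambiguous site it is $(W_0+W_1)(1+O^*(\varepsilon^2))$. Take logarithms, sum, and linearize the second term of (1). Each class of terms contributes an error $O^*(c\varepsilon^8)=O^*(A^3)$.

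*The second expansion.* Now $t_{a_i}=O^*(\varepsilon^{10})$. Turn on the test edges one at a time. By Lemma 2, the sites with no sensitive unit change $\ell$ by $O^*(c\varepsilon^{12})=O^*(A^{-1})$ in total.

There are $O^*(A)$ other sites, of three kinds. The ambiguous ones are covered by (8). Each of the $n_{g_i}/M$ batches displaying $g_i$ has one such site, with

$$Z_\psi=t_a+t_gt_{a'}+O^*(\varepsilon^{12})=t_gt_{a'}e^{y_i}\bigl(1+O^*(\varepsilon^2)\bigr).$$

Each batch displaying $b_i$ also has one, with

$$Z_\psi=t_{a'}t_b+t_at_h+O^*(\varepsilon^{12})=t_{a'}t_b\bigl(1+O^*(\varepsilon^2)\bigr).$$

Their total error is $O^*(A\varepsilon^2)=O^*(A^{-1})$. Linearizing the test-edge terms of (1) adds an error $O^*(c\varepsilon^{20})$.

*Derivatives.* Each estimate above has the form $Z=\tilde Z+R$ with $R\le\rho\tilde Z$, where $\rho=O^*(\varepsilon^2)$ is the relative error stated for that site. For sites without a sensitive unit in the second expansion, $\tilde Z$ is the value at $\mathbf y=\mathbf 0$.

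The remainder $R$ is a sum of weights of histories. It is thus a polynomial with nonnegative coefficients, of degree at most 2 in each $e^{z_e}$ and at most 1 in each $x_i$. Its derivatives of order at most three in $(\mathbf z,\mathbf x)$ are therefore at most $8R(\mathbf z,\mathbf x+\mathbf 1)$.

The main term $\tilde Z$ is a sum of monomials in the $e^{z_e}$ and in at most 22 of the factors $1+x_i$. Its derivatives of order at most three are at most $8\tilde Z$, and $\tilde Z(\mathbf z,\mathbf x+\mathbf 1)\le2^{22}\tilde Z(\mathbf z,\mathbf x)$. So the derivatives of $\ln(1+R/\tilde Z)$ are $O^*(\rho)$. Passing from $\mathbf x$ to $\mathbf y$ costs a factor $O^*(1)$. The linearization errors are explicit and satisfy the same bounds. □

Put $\phi(y)=e^y-1-y$ and $\omega_i=24p_i/A+22(k-1)$, so that $2\le\omega_i=O^*(1)$. Define

$$f_0(\mathbf y)=\frac1{2^{17}A}\sum_P\sum_{J\subseteq I_P}\ln\cosh\Bigl(\frac12\sum_{i\in J}\chi_iy_i\Bigr)-\sum_i(\omega_i-\varepsilon)\,\phi(y_i). \tag{9}$$

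LEMMA 5. *For each $\mathbf y\in\mathcal Y$, the function $\ell(\cdot,\mathbf y)$ is strongly concave on $\mathcal Z$. Its maximizer $\mathbf z(\mathbf y)$ is interior and depends smoothly on $\mathbf y$. The function*

$$f(\mathbf y)=\frac{\ell(\mathbf z(\mathbf y),\mathbf y)-\ell(\mathbf z(\mathbf 0),\mathbf 0)}{2^{18}A}$$

*satisfies $\nabla^2f=\nabla^2f_0+O^*(\varepsilon^2)$ on $\mathcal Y$.*

PROOF. The second derivative of $\ln(W_0+W_1)$ along a vector $\boldsymbol\zeta$ is at most one quarter of the square of the linear form $\ln(W_0/W_1)$, evaluated at $\boldsymbol\zeta$. This form is $\sum_{i\in I_P}\pm(\zeta_{g_i}-\zeta_{b_i})$ plus a form in the heavy coordinates that does not depend on $J$.

As $J$ varies, all sign vectors occur once, so the cross terms cancel in the sum over $J$. Since $n_{g_i}=n_{b_i}\ge2^{22}Mp_i$, all ambiguous sites together contribute at most

$$\frac12\sum_{e\text{ light}}n_e\zeta_e^2+O^*(A^5)\sum_{e\text{ heavy}}\zeta_e^2.$$

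The first sum in $\Phi$ contributes at most $-\frac34\sum_en_e\zeta_e^2$, by (5). Hence $\nabla^2\Phi\preceq-\frac14A^5I$. Also $\nabla\Phi(\bar{\mathbf z})=\mathbf 0$, by the definition of $\bar t_e$ and the equality $W_0=W_1$ there.

The derivatives of $\Psi$ of order at most three are $O^*(A)$. By Lemma 4, $\nabla_{\mathbf z}^2\ell\preceq-\frac15A^5I$ and $\nabla_{\mathbf z}\ell(\bar{\mathbf z},\mathbf y)=O^*(A^3)$. So $\mathbf z(\mathbf y)=\bar{\mathbf z}+O^*(\varepsilon^2)$, which is interior. The implicit function theorem gives smoothness, and

$$2^{18}A\,\nabla^2f=\ell_{\mathbf{yy}}-\ell_{\mathbf{yz}}\ell_{\mathbf{zz}}^{-1}\ell_{\mathbf{zy}}=\Psi_{\mathbf{yy}}(\bar{\mathbf z},\mathbf y)+O^*(A^{-1}).$$

It remains to evaluate $\Psi$ at $\bar{\mathbf z}$. There $m_{g_i}=2^{22}Mp_i$, so unit $i$ contributes

$$(2^{22}p_i+B)y_i-(3\cdot2^{21}p_i+B)x_i$$

to the first sum. The batch $(P,J)$ contributes

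$$\frac12\sum_{i\in I_P}y_i+\ln\cosh\Bigl(\frac12\sum_{i\in J}\chi_iy_i\Bigr)+\ln\cosh\Bigl(\frac12\sum_{i\in I_P\setminus J}\chi_iy_i\Bigr)$$

to the second. Adding these gives $\Psi(\bar{\mathbf z},\mathbf y)=2^{18}A\,f_0(\mathbf y)$. □

So far everything has been approximate. The next lemma is exact, and it is the reason for placing the marks as we did.

LEMMA 6. $\nabla f(\mathbf 0)=\mathbf 0$.

PROOF. At $\mathbf y=\mathbf 0$, the log likelihood is the sum of the log likelihood $\ell'$ of the reduced data on $T'$ and a separate term for each twin edge. Since $\mathbf z(\mathbf 0)$ is interior, each of these has zero gradient there. In particular, the transition matrix $\Pi$ of each twin edge has off-diagonal entries exactly $1/M$.

Fix a unit and vary $t=t_a$ alone. Let $s'$ denote probabilities on $T'$, and let $\psi'[\sigma]$ be the reduced pattern $\psi'$ with the state of $a$ replaced by $\sigma$. Up to a factor independent of $t$,

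$$s(\psi)=\sum_\sigma s'(\psi'[\sigma])\,\Pi(\sigma,\psi(a'))\,P_t(\sigma,\psi(a)).$$

Write $\dot P$ for the derivative of $P_t$ at $t=0$. The logarithmic derivative of $s(\psi)$ at $t=0$ is

$$\frac{\sum_\sigma s'(\psi'[\sigma])\,\Pi(\sigma,\psi(a'))\,\dot P(\sigma,\psi(a))}{s'(\psi')\,\Pi(\psi(a),\psi(a'))}.$$

This does not involve the other twins. In any batch, exactly $M\,\Pi(\psi(a),\tau)$ sites give $a'$ the state $\tau$, and each row of $\Pi$ sums to 1. So the batch contributes

$$M\,\frac{\sum_\sigma s'(\psi'[\sigma])\,\dot P(\sigma,\psi(a))}{s'(\psi')}.$$

The sum over all batches is the derivative of $\ell'$ when the pendant edge $g$ of $T'$ is lengthened by composing it with $P_t$. That derivative is zero. □

### Proofs

Call $\mathbf y\in\mathcal Y$ *critical* if $\partial f/\partial y_i\le0$ for all $i$, with equality whenever $y_i>0$. By Lemmas 3 and 5, the stationary points of $\ell$ are exactly the points $(\mathbf z(\mathbf y),\mathbf y)$ with $\mathbf y$ critical. The origin is critical by Lemma 6.

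LEMMA 7. *The nonzero critical points are in bijection with the independent transversals of $G$. Each is a strict local maximum of $f$, has $f\ge\varepsilon^3/O^*(1)$, and has a coordinate at least $\varepsilon/O^*(1)$. If an independent transversal exists, the origin is not a local maximum of $f$.*

PROOF. For a vertex $v$ of $G$, let $Y_v$ be the sum of its 11 coordinates. Let $D_v$ be the sum of $(y_i-y_j)^2$ over unordered pairs of these coordinates. Then $11\sum_{i\text{ in }v}y_i^2=Y_v^2+D_v$.

We have

$$\sum_{J\subseteq I_P}\Bigl(\sum_{i\in J}\chi_iy_i\Bigr)^2=2^{20}\Bigl[\Bigl(\sum_{i\in I_P}\chi_iy_i\Bigr)^2+\sum_{i\in I_P}y_i^2\Bigr].$$

So the quadratic part of (9) is $Q(\mathbf y)+\frac\varepsilon2|\mathbf y|^2$, where

$$\begin{aligned}
Q&=\frac1A\sum_P\Bigl[\Bigl(\sum_{i\in I_P}\chi_iy_i\Bigr)^2-11\sum_{i\in I_P}y_i^2\Bigr]-11(k-1)|\mathbf y|^2\\
&=\Bigl(\sum_vY_v\Bigr)^2-k\sum_vY_v^2-4k\sum_{vw\in E(G)}Y_vY_w-\sum_v\kappa_vD_v
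\end{aligned} \tag{10}$$

and $1\le\kappa_v=O^*(1)$. Put $X_j=\sum_{v\in V_j}Y_v$, and let $\bar X$ be the mean of the $X_j$. Because each $V_j$ is a clique,

$$-Q=k\sum_j(X_j-\bar X)^2+\sum_{vw\in E(G)}\lambda_{vw}Y_vY_w+\sum_v\kappa_vD_v, \tag{11}$$

where $\lambda_{vw}=2k$ inside a clique and $4k$ between cliques. Thus $Q\le0$ on $\mathcal Y$.

By Lemmas 5 and 6, $\nabla f=\nabla f_0+O^*(\varepsilon^2|\mathbf y|)$ on all of $\mathcal Y$. When $|\mathbf y|=O^*(\varepsilon)$, Taylor's theorem also gives

$$\begin{aligned}
\nabla^2f&=\nabla^2Q+\varepsilon I-\operatorname{diag}(\omega_iy_i)+O^*(\varepsilon^2),\\
\partial f/\partial y_i&=\partial Q/\partial y_i+\varepsilon y_i-\tfrac12\omega_iy_i^2+O^*(\varepsilon^2|\mathbf y|).
\end{aligned} \tag{12}$$

For a set $S$ of vertices, let $\mathbf 1_S$ be the indicator vector of their units.

*Step 1: locating the candidates.* Suppose that $\mathbf y\ne\mathbf 0$ and $\mathbf y\cdot\nabla f\ge0$. Use $\xi\tanh\xi\le\xi^2$, and $\xi(e^\xi-1)\ge\xi^2+\xi^3/2$ for $\xi\ge0$, in (9). This gives

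$$0\le\mathbf y\cdot\nabla f\le2Q(\mathbf y)+2\varepsilon|\mathbf y|^2-\frac12\sum_iy_i^3.$$

Hence $|\mathbf y|=O^*(\varepsilon)$ and $-Q(\mathbf y)\le\varepsilon|\mathbf y|^2$. Every term of (11) is therefore at most $\varepsilon|\mathbf y|^2$.

We have $\bar X\ge|\mathbf y|/k$, so each $X_j\ge|\mathbf y|/(2k)$. Form $S$ by choosing a vertex with largest $Y_v$ in each clique. These vertices have $Y_v\ge|\mathbf y|/(2k\nu)$. The bound on the terms $Y_vY_w$ shows that $S$ is independent, and that every other vertex has $Y_w=O^*(\varepsilon|\mathbf y|)$. With $\tau=\bar X/11$, the remaining terms of (11) give

$$\mathbf y=\tau\bigl(\mathbf 1_S+O^*(\sqrt\varepsilon)\bigr). \tag{13}$$

If unit $i$ belongs to a vertex outside $S$, that vertex has a neighbor in $S$. By (10), $\partial Q/\partial y_i\le22k-44k$ at $\mathbf 1_S$. So (12) and (13) give

$$\partial f/\partial y_i<0\quad\text{at }\mathbf y,\text{ for every unit }i\text{ outside }S. \tag{14}$$

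*Step 2: at most one critical point for each $S$.* A nonzero critical point satisfies the hypothesis of Step 1. By (14), it lies in the coordinate subspace $\mathcal F_S$ of the units of $S$.

By (11), the restriction of $Q$ to $\mathcal F_S$ is negative semidefinite and has $\mathbf 1_S$ in its kernel. On vectors $\boldsymbol\zeta\in\mathcal F_S$ orthogonal to $\mathbf 1_S$, it is at most $-11|\boldsymbol\zeta|^2$.

Let $\bar\omega$ be the mean of $\omega_i$ over the units of $S$. Sum the equations $\partial f/\partial y_i=0$ over these units, using (12) and (13). The terms from $Q$ cancel, leaving

$$\varepsilon\tau-\tfrac12\bar\omega\tau^2=O^*(\varepsilon^{3/2}\tau).$$

So $\mathbf y$ lies within $O^*(\varepsilon^{3/2})$ of $\mathbf y^S=(2\varepsilon/\bar\omega)\mathbf 1_S$.

Consider the ball of radius $\varepsilon^{5/4}$ about $\mathbf y^S$ in $\mathcal F_S$, and let $H$ be the Hessian of $f$ restricted to $\mathcal F_S$. Put $\mathbf e=\mathbf 1_S/|\mathbf 1_S|$. Throughout the ball, for unit vectors $\boldsymbol\zeta\perp\mathbf e$, equation (12) gives

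$$\mathbf e^{\mathsf T}H\mathbf e=-\varepsilon+O^*(\varepsilon^{5/4}),\qquad\mathbf e^{\mathsf T}H\boldsymbol\zeta=O^*(\varepsilon),\qquad\boldsymbol\zeta^{\mathsf T}H\boldsymbol\zeta\le-21.$$

Thus $H$ is negative definite, and the ball contains at most one critical point. By (14), such a point is a strict local maximum of $f$ on $\mathcal Y$.

*Step 3: existence.* Let $S$ be an independent transversal. Integrating (12) shows that, for $0<\tau\le2\varepsilon/\bar\omega$,

$$f(\tau\mathbf 1_S)=11k\,\tau^2\Bigl(\frac\varepsilon2-\frac{\bar\omega\tau}6+O^*(\varepsilon^2)\Bigr)>0.$$

So the origin is not a local maximum, and $f(\mathbf y^S)\ge\varepsilon^3/O^*(1)$.

Let $\mathbf y$ maximize $f$ on $\mathcal Y\cap\mathcal F_S$. It is nonzero, and $\mathbf y\cdot\nabla f\ge0$ because it may be scaled down. Step 1 applies, and the transversal that it produces must be $S$. The coordinates of $S$ are therefore positive and small, so their partial derivatives vanish. With (14), this shows that $\mathbf y$ is critical. It has $f(\mathbf y)\ge f(\mathbf y^S)$, and Step 2 places it near $\mathbf y^S$. □

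LEMMA 8. *$T$ is the unique ML tree.*

PROOF. On any tree, write $\ell=\ell'+\ell''$. Here $\ell'$ is the log likelihood of the reduced data, and $\ell''$ is the conditional log likelihood of the twins given the reduced data. Let $\Lambda'$ be the maximum of $\ell'$ on $T'$. Let $\Lambda''$ be the value of $\ell''$ under the empirical conditional distributions.

Then $\Lambda''-\ell''$ is a sum over sites of relative entropies between empirical and model conditional distributions. We write a relative entropy as the sum of the nonnegative terms $\hat s\ln(\hat s/s)-\hat s+s$.

*A lower bound on $T$.* Choose parameters attaining $\Lambda'$, test edges of length zero, and the twin matrix $\Pi$ of Lemma 6.

For a reduced pattern that is not ambiguous, the unmarked outcome is at least as probable under the model as in the data. The marked outcomes have total frequency $O^*(\varepsilon^4)$, and log ratios of frequency to probability $O^*(\varepsilon^4)$. The relative entropy is thus $O^*(\varepsilon^8)$.

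For an ambiguous pattern, the marked outcomes have total frequency $O^*(\varepsilon^4)$, and those observed have probability at least $\varepsilon^{88}/2$. The relative entropy is $O^*(\varepsilon^4\ln A)$. By (3),

$$\max_T\ell\ge\Lambda'+\Lambda''-O^*(A^3).$$

Now take an ML point on a tree $\tilde T\ne T$. By Lemma 1, all its parameters are $O^*(\varepsilon^4)$. The same holds on its reduced tree $\tilde T'$. We show that $\ell\le\Lambda'+\Lambda''-A^5/2$.

*Case 1: $\tilde T'\ne T'$.* Group the reduced patterns into classes under permutations of the states. Then $\ell'$ is a constant minus $c$ times the relative entropy of the class frequencies to the class probabilities.

Some heavy split of $T'$ is missing from $\tilde T'$. Its class has frequency $\varepsilon^4$ and, by (4), probability $O^*(\varepsilon^8)$. So the relative entropy is at least $\varepsilon^4$.

On $T'$ at the reference values, frequencies and probabilities differ by $O^*(\varepsilon^6)$ on the constant class and the heavy classes. These classes contribute $O^*(\varepsilon^8)$, since each term is at most $(\hat s-s)^2/s$. All other classes have total frequency and probability $O^*(\varepsilon^6)$, and each has probability at least $\varepsilon^{O^*(1)}$ if observed. They contribute $O^*(\varepsilon^6\ln A)$. Hence $\ell'\le\Lambda'-c\varepsilon^4/2$ on $\tilde T'$.

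*Case 2: $\tilde T'=T'$.* Then some pair $\{a,a'\}$ is not a cherry of $\tilde T$. Let $\psi'$ be the reduced pattern displaying the edge $g$ of that unit. It occurs at least $A^5$ times. By (4), its unmarked extension has probability $O^*(\varepsilon^8)$ on $\tilde T$.

If $s'(\psi')\ge\varepsilon^7$, the unmarked outcome has conditional probability $O^*(\varepsilon)$ but conditional frequency $1-O^*(\varepsilon^4)$. The relative entropy is then at least 1, and $\ell''\le\Lambda''-A^5$.

If $s'(\psi')<\varepsilon^7$, then $t_g\le Z_{\psi'}\le2r\varepsilon^7$ on $T'$. Raise $t_g$ to $4r\varepsilon^7$. No polynomial $Z$ decreases, $Z_{\psi'}$ at least doubles, and the second term of (1) falls by at most $4r^2A^4$. So $\ell'\le\Lambda'-A^5/2$. □

PROOF OF THEOREM 1. Let $\mathbf t^0$ be the point $(\mathbf z(\mathbf 0),\mathbf 0)$. By Lemmas 6 and 7, there are exactly $N+1$ stationary points. By Lemma 1, every local maximum is among them.

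If $N=0$, the global maximum, which exists by compactness, must be $\mathbf t^0$. If $N\ge1$, Lemma 7 shows that $\mathbf t^0$ is not a local maximum. The other $N$ points are local maxima of $\ell$, because $\ell(\mathbf z,\mathbf y)\le\ell(\mathbf z(\mathbf y),\mathbf y)$. This proves (b), and Lemma 8 proves (d).

At each of these $N$ points, Lemma 7 gives

$$\ell-\ell(\mathbf t^0)\ge A\varepsilon^3/O^*(1)\ge A^{-3}.$$

Also, some test edge has $t_a\ge y_it_gt_{a'}\ge\varepsilon^{11}/O^*(1)$, and so has length at least $A^{-12}$.

Now repeat every site $A^{\lceil15/\eta\rceil}$ times. This multiplies $\ell$ by a constant on every tree, and changes no stationary point or local maximum. For the new value of $c$, the gap is at least $cA^{-14}$, and $c^\eta\ge4A^{14}$. This proves (c). The number of taxa is $55\nu$, the number of sites is polynomial in $\nu$, and the nonconstant fraction is $O^*(\varepsilon^4)<0.01$.

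Finally, $\ell(\mathbf t^0)$ is the maximum of $\ell(\cdot,\mathbf 0)$ on the box $\mathcal Z$. By Lemmas 4 and 5, this function is strongly concave with polynomially bounded condition number. Projected gradient ascent approximates its maximum to within 1 in polynomial time, which completes (a). □

## Conclusions

Multiple maxima are only one source of difficulty in fitting edge lengths. Under any symmetric model, a likelihood surface on the best tree can have a single peak and only one other stationary point, and no efficient algorithm finds the peak on all such surfaces unless NP = RP. Without the promise of a single peak, finding any local maximum is NP-hard. Restarts and better stopping rules cannot remove these obstacles in polynomial time. General guarantees for hill climbing therefore need something beyond uniqueness, such as a quantitative bound on curvature or a statistical assumption about the data.

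Our data sets are artificial, and their polynomial size has a large exponent. They also depend on an exact balance of site counts. It would be useful to know whether a local maximum becomes easy to find after a small random perturbation of the alignment.

Three further problems remain. Can the randomized reduction in Theorem 2(ii) be made deterministic? Does hardness persist when the unique local maximum is also the only stationary point? Does it extend to general reversible models, rates across sites, or a molecular clock? Our proof does not cover those models. In particular, Lemma 6 needs a transition matrix that integer site counts can match exactly.

## LITERATURE CITED

AHMADI, A. A., and J. ZHANG. 2022. On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. **195**:783–792.

CHOR, B., M. D. HENDY, B. R. HOLLAND, and D. PENNY. 2000. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. Mol. Biol. Evol. **17**:1529–1541.

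CHOR, B., and T. TULLER. 2006. Finding a maximum likelihood tree is hard. J. ACM **53**:722–744.

CLANCY, D., JR., H. LYU, and S. ROCH. 2025. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.

DINH, V., and F. A. MATSEN IV. 2017. The shape of the one-dimensional phylogenetic likelihood function. Ann. Appl. Probab. **27**:1646–1677.

FELSENSTEIN, J. 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. J. Mol. Evol. **17**:368–376.

FOROUGHMAND-ARAABI, M.-H., and S. GOLIAEI. 2026. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.

JUKES, T. H., and C. R. CANTOR. 1969. Evolution of protein molecules. Pp. 21–132 *in* H. N. MUNRO, ed. Mammalian protein metabolism. Academic Press, New York.

KOH, D. E., T. MUNDO, I. SAKOS, and A. VARVITSIOTIS. 2026. Training variational quantum algorithms is NP-hard, even locally. arXiv:2610.05128.

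MOTZKIN, T. S., and E. G. STRAUS. 1965. Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**:533–540.

MURTY, K. G., and S. N. KABADI. 1987. Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**:117–129.

NEYMAN, J. 1971. Molecular studies of evolution: a source of novel statistical problems. Pp. 1–27 *in* S. S. GUPTA and J. YACKEL, eds. Statistical decision theory and related topics. Academic Press, New York.

ROCH, S. 2006. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. IEEE/ACM Trans. Comput. Biol. Bioinform. **3**:92–94.

ROGERS, J. S., and D. L. SWOFFORD. 1999. Multiple local maxima for likelihoods of phylogenetic trees: a simulation study. Mol. Biol. Evol. **16**:1079–1085.

STEEL, M. 1994. The maximum likelihood point for a phylogenetic tree is not unique. Syst. Biol. **43**:560–564.

TUFFLEY, C., and M. STEEL. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. **59**:581–607.

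VALIANT, L. G. 1979. The complexity of enumeration and reliability problems. SIAM J. Comput. **8**:410–421.

VALIANT, L. G., and V. V. VAZIRANI. 1986. NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**:85–93.
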